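# Completeness of the Ordinary Differential Equation Technique at Excited Sinks and Excited Nonresonant Limit Sets

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The averaging theorem of DeWolf and Wiberg relates three asymptotic properties of a continuous-time estimator with gain 1/t to an ordinary differential equation (ODE). Conditions are given here under which the ODE accounts for every asymptotic property. The coefficients are assumed smooth with polynomial growth, and the frozen fast system exponentially stable. The paths considered vary slowly. Their limit set is excited by the noise, in the sense of controllability, and either is a sink or has an exponential dichotomy at rate 1/2. Almost every such path follows an ODE trajectory, and that trajectory decides every event that is insensitive to errors decaying faster than all powers of t. For elliptic systems it decides every tail event. At an excited sink, a zero–one law holds if and only if all eigenvalues have real part at most −1/2. The result is applied to the recursive prediction error and gradient methods.**

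## I. Introduction

The ODE technique of Ljung [2] predicts the behavior of a recursive estimator from a deterministic averaged equation. DeWolf and Wiberg [1, Theorem 1] carried it to continuous time. Their theorem addresses convergence to a set, decay of increments, and stability of a limit point. It leaves open how much of the long-run behavior the ODE fails to describe.

Later work has strengthened these conclusions one at a time. The Poisson equation method [3] gives convergence theorems for continuous-time gradient estimators [4], [5]. Benaïm [6] and Benaïm and Hirsch [7] locate the limit set and, under a condition on the expansion rate, find an ODE trajectory to which the algorithm is asymptotic. Using a theorem of Pilyugin [9], Benaïm [8] weakens that condition to a spectral gap. Unstable equilibria are excluded in [10]–[13]. These results show that an ODE trajectory carries some information about the estimator.

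The purpose here is to show that, at the limit sets described in the abstract, the trajectory carries all of the asymptotic information. Once it is known, every asymptotic question has a deterministic answer, including questions about fluctuations much smaller than the distance from the estimator to the trajectory. The answer is the same for all initial conditions.

The closest earlier results of this kind concern explicit models. Blackwell and Kendall [14] identify the boundary of Pólya's urn with its limiting composition. The threshold 1/2 appears in Freedman's study [15] of a linear urn. Cranston, Orey, and Rösler [16] compute the boundary of planar Ornstein–Uhlenbeck processes. Priola and Zabczyk [17], [18] connect the Liouville property of linear systems to null controllability with vanishing energy. No corresponding theorem for general nonlinear stochastic approximation is known to the author, even without fast variables.

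The main theorem is stated in Section II and specialized to sinks in Section III. Two estimators of [1] are compared in Section IV. The proof of the main theorem occupies the appendices.

## II. Averaging

The scalar equation $d\theta=t^{-1}(\lambda\theta\,dt+dw)$ shows what to expect. If $\lambda>-1/2$, then $t^{-\lambda}\theta(t)$ has a random limit $y$. The estimator thus selects the ODE trajectory $yt^\lambda$ and remembers it forever. If $\lambda<-1/2$, then $t^{1/2}\theta(t)$ is an ergodic process in the time $\log t$, and nothing is remembered.

The general system is that of [1], with the input absorbed into $z_1$ as in [1, (10)]:

$$d\theta=t^{-1}[F_1(\theta,z)\,dt+F_2(\theta,z)\,dw],\tag{1}$$

$$dz_1=A(\theta,z_2)z_1\,dt+S(\theta,z_2)\,dw,\tag{2}$$

$$dz_2/dt=A_2(\theta,z_2).\tag{3}$$

Here $\theta\in\mathbb R^d$, $z=(z_1,z_2)$, and $w$ is a standard Wiener process. The variable $z_2$ may be confined to a closed set invariant under (3), as for a Riccati equation. The *frozen system* is (2), (3) with $\theta$ constant.

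*Assumption A1)* All coefficients are $C^\infty$. The functions $F_1,F_2$ vanish for $\theta$ outside a ball. They and each of their derivatives grow at most polynomially in $z_1$, locally uniformly in $z_2$.

*Assumption A2)* The frozen solutions of (3) converge to an equilibrium $\zeta(\theta)$, uniformly for $\theta$ and the initial value in compact sets. The matrices $A$ and $\partial A_2/\partial z_2$ are Hurwitz at $(\theta,\zeta(\theta))$.

*Assumption A3)* From every initial time $t_0>0$ and initial state, the solution exists for all later times and $z_2(\cdot)$ is bounded, with probability one (wp1).

Compared with [1], the additions are smoothness, polynomial growth, and the Hurwitz property of $\partial A_2/\partial z_2$.

For the stationary frozen system, put

$$F(\theta)=\mathbb E F_1(\theta,z),\qquad \Sigma(\theta)=\lim_{T\to\infty}\frac1T\operatorname{Cov}\int_0^T(F_1\,ds+F_2\,dw).$$

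Both are smooth by Lemma 2 below. Let $\Phi_\tau$ be the flow of the ODE $dx/d\tau=F(x)$. A point $x$ is *excited* if the Gramian

$$Q(x)=\int_0^1D\Phi_{1-\tau}(\Phi_\tau x)\,\Sigma(\Phi_\tau x)\,D\Phi_{1-\tau}(\Phi_\tau x)^T\,d\tau$$

is positive definite. This holds if $\Sigma(x)>0$. At an equilibrium it means that the pair $(DF,\Sigma)$ is controllable.

A compact invariant set $K$ has a *dichotomy at rate* $\gamma$ if there are continuous projections $\Pi(x)$, $x\in K$, commuting with $D\Phi_\tau$, and constants $c,C>0$ such that

$$\|e^{\gamma\tau}D\Phi_\tau(x)(I-\Pi(x))\|+\|e^{-\gamma\tau}D\Phi_{-\tau}(x)\Pi(x)\|\le Ce^{-c\tau},\qquad\tau\ge0.\tag{4}$$

The set of such rates is open. For an equilibrium or a periodic orbit, (4) says that no eigenvalue or Floquet exponent has real part $-\gamma$.

A *sink* is an equilibrium with Hurwitz Jacobian. Call $K$ *regular* if all its points are excited, and it either is a sink or is nonresonant, meaning that it has a dichotomy at rate $1/2$. Regular sets can be degenerate equilibria, cycles, or chaotic sets.

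Three further terms are needed.

- The estimator *varies slowly* if $\sup_{0\le s\le1}|\theta(t+s)-\theta(t)|\to0$. Every convergent path does so.
- It *follows* $y$ if $|\theta(t)-\Phi_{\log t}(y)|=O(t^{-1/2}(\log t)^k)$ for some $k$. Slow variation is necessary for this.
- An *asymptotic event* is a Borel set $E$ of paths $(\theta,z)$ such that, whenever two paths differ by $O(t^{-k})$ for every $k$, both or neither belong to $E$. Paths are extended as constants before their initial time.

Convergence, polynomial rates, and laws of the iterated logarithm all define asymptotic events.

**Theorem 1:** Assume A1)–A3). Let $\Gamma$ be the event that $\theta(\cdot)$ varies slowly and has a regular limit set.

a) On $\Gamma$, wp1, the estimator follows some $y$.

b) For every asymptotic event $E$ there is a Borel set $Y_E\subset\mathbb R^d$, independent of the initial time and state, such that wp1 on $\Gamma$, for every $y$ that the estimator follows,
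$$E\text{ occurs}\iff y\in Y_E.$$

c) For fixed $y$, the event that $\Gamma$ occurs and the estimator follows $y$ has probability zero, unless $\Phi_\tau(y)$ tends to a sink whose eigenvalues all have real part at most $-1/2$.

d) Wp1, the estimator does not converge to an excited equilibrium having an eigenvalue with positive real part.

e) Suppose that $z_2$ is absent and that $N=\binom{F_2}{S}$ satisfies $NN^T\ge cI>0$ for all $z_1$ and all $\theta$ in an open set $\mathcal O$. Then b) holds for every tail event, on the part of $\Gamma$ where the limit set lies in $\mathcal O$.

Part b) is the main assertion. It rests on a result that needs no dichotomy. Put $t_n=e^n$. Let $P_{n,x}$ be the law of the system started at time $t_n$ from $\theta=x$, $z=(0,\zeta(x))$.

**Theorem 2:** Assume A1)–A3), and let $E$ be an asymptotic event. Wp1, if $\theta(\cdot)$ varies slowly and every point of its limit set is excited, then for every $R$,

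$$\sup\{|P_{n,x}(E)-1_E|:\ |x-\theta(t_n)|\le Rt_n^{-1/2}\}\longrightarrow0.$$

The set in Theorem 1 can be written down:

$$Y_E=\Big\{y:\ \lim_{M\to\infty}\frac1M\sum_{n=1}^MP_{n,\Phi_n(y)}(E)=1\Big\}.\tag{5}$$

*Remark 1:* On $\Gamma$, part a) implies that any set attracting all ODE trajectories attracts the estimator, which is conclusion a) of [1]. Part d) is the counterpart of conclusion c) there. Parts a) and d) adapt [6]–[8] and [10]–[12] to (1)–(3), and are not the principal novelty.

*Remark 2:* Excitation cannot be omitted from b). Solutions of $d\theta=-t^{-1}\theta\,dt$ all follow $0$, but $\lim t\theta(t)$ distinguishes them. Nor does b) hold for all tail events in general, since a mode $dz_2/dt=-z_2$ retains its initial value in $e^tz_2(t)$.

## III. Sinks

**Theorem 3:** Assume A1)–A3). Let $\theta_*$ be an excited sink, and let $\Omega_*=\{\theta(t)\to\theta_*\}$.

a) Suppose all eigenvalues of $DF(\theta_*)$ have real part at most $-1/2$. Then for each asymptotic event $E$, either $P(\Omega_*\cap E)=0$ for all initial conditions, or $P(\Omega_*\setminus E)=0$ for all initial conditions.

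b) Otherwise, the $\sigma$-field of asymptotic events has no atom of positive probability in $\Omega_*$.

*Proof:* In case a), every ODE trajectory tending to $\theta_*$ does so at rate $O(\tau^de^{-\tau/2})$. The estimator therefore follows $\theta_*$ itself, and $E$ occurs exactly when $\theta_*\in Y_E$.

For b), consider the events that the estimator follows some point of a given closed rational ball. They are asymptotic events, being countable unions of closed sets of paths. On $\Omega_*$, the set of followed points is nonempty and closed relative to the basin of $\theta_*$, by Lemma 6 below. These countably many events therefore determine that set. On an atom it would be a fixed set wp1, contrary to Theorem 1-c). Q.E.D.

*Remark:* Under the ellipticity condition of Theorem 1-e) near $\theta_*$, part a) holds for tail events. Take any two initial conditions with $P(\Omega_*)>0$, and condition both runs on $\Omega_*$. By reverse martingale convergence, the total variation distance between the laws of their paths on $[t,\infty)$ tends to zero.

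## IV. Recursive Prediction Error and Gradient Algorithms

Consider the estimators of [1, Sections VI and VII], with $p$ parameters and a model that contains the true system at $\theta_0$. Let $J$ be the likelihood function defined there, and let $\mathcal I(\hat\theta)=\mathbb E\,W^TC^TR^{-1}CW$ be the information matrix. The recursive prediction error (RPE) method has slow variable $(\hat\theta,V)$ and averaged equations

$$d\hat\theta/d\tau=-\tfrac12V^{-1}\nabla J(\hat\theta),\qquad dV/d\tau=\mathcal I(\hat\theta)-V.$$

The gradient method uses a scalar $r$ in place of $V$, and $\operatorname{tr}\mathcal I$ in place of $\mathcal I$.

**Theorem 4:** Suppose that $\mathcal I(\theta_0)>0$ and that the equilibrium with $\hat\theta=\theta_0$ is excited. Suppose also that the algorithm, smoothly truncated away from this equilibrium, satisfies A1)–A3). Then the RPE obeys the zero–one law of Theorem 3-a). The gradient method obeys it if $p=1$, or if $p=2$ and $\mathcal I(\theta_0)$ is a multiple of the identity. In every other case the gradient method satisfies Theorem 3-b).

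*Proof:* The Kalman filter error is orthogonal to functions of the past observations. Hence $\nabla J(\theta_0)=0$ and $\nabla^2J(\theta_0)=2\mathcal I(\theta_0)$. Both Jacobians are block triangular. For the RPE all eigenvalues equal $-1$. For the gradient method they are $-1$ and $-\mu_i/\sum_j\mu_j$, where the $\mu_i$ are the eigenvalues of $\mathcal I(\theta_0)$. The last $p$ numbers sum to $-1$, so all are at most $-1/2$ only in the stated cases. Q.E.D.

*Example:* The scalar RPE of [1, (69), (70)] is

$$d\hat\theta=(tr)^{-1}W(\tilde x\,dt+dw),\qquad t\,dr/dt=W^2-r,$$

$$d\tilde x=-k\tilde x\,dt+b\,dw,\qquad dW=(\tilde x-kW)\,dt+dw,$$

where $k=\hat\theta-a$ and $b=\theta_0-\hat\theta$. Truncate the slow equations inside $\{k>0,\ r>0\}$, and keep $k$ positive outside their support. Then A1)–A3) hold. The frozen moments are

$$\mathbb E\,\tilde xW=\frac{b+b^2/(2k)}{2k},\qquad \mathbb EW^2=\frac{1+2\mathbb E\,\tilde xW}{2k}.$$

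At the equilibrium $b=0$ and $r=1/(2k)$, and the stationary $\tilde x$ vanishes. On $\{\tilde x=0\}$, the function $G$ of Lemma 2 equals $Wg$, with $g=(2k,1/k)^T$. Thus

$$DF=\begin{pmatrix}-1&0\\-k^{-2}&-1\end{pmatrix},\qquad\Sigma=\frac{gg^T}{2k}.$$

Although $\Sigma$ is singular, this pair is controllable. The zero–one law therefore holds for this estimator.

## Conclusions

For slowly varying paths with a regular limit set, one ODE trajectory decides all asymptotic events. At an excited sink, the choice of trajectory is immaterial exactly when all eigenvalues have real part at most $-1/2$. For excited limit sets that are neither sinks nor nonresonant, Theorem 2 still applies, but no description by ODE trajectories is claimed.

## Appendix A
## Proof of Theorem 2

Two runs of the estimator are driven together by a change of the noise that has bounded energy. This device is asymptotic coupling [19], combined with the change-of-measure proof of Harnack inequalities [20]. The difficulty here is that the control acts on $\theta$ partly through the fast system, and only after averaging.

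Throughout, $\theta$ lies in a fixed closed ball containing a neighborhood of the $\theta$-support of $F_1,F_2$. Outside that support, $\theta$ is constant and no point is excited. Times are large, and $U\lesssim V$ means $U\le C(\log t)^CV$. Write

$$f=\Phi_1,\qquad X_n=\theta(t_n),\qquad\tilde z=z_2-\zeta(\theta).$$

By A2), $\zeta$ is continuous, and by the implicit function theorem it is smooth. Let $\Lambda_1(\theta),\Lambda_2(\theta)$ solve $M^T\Lambda+\Lambda M=-I$ for the two Hurwitz matrices $M$ in A2). For small $\kappa_0$, the region $\mathcal N=\{\tilde z^T\Lambda_2\tilde z\le\kappa_0\}$ is forward invariant for the frozen system, and $\tilde z$ decays exponentially there.

Small constants $\kappa'\ll\kappa$ will be used, with $\{|\tilde z|\le2\kappa\}\subset\mathcal N$. A state is *tame* at time $t$ if $|z_1|\le\log t$ and $|\tilde z|\le\kappa'$. Let $\sigma$ be the first time $s$, after the starting time under discussion, at which $|z_1|\ge(\log s)^2$ or $|\tilde z|\ge\kappa$.

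**Lemma 1:** From a tame state at time $t$, $P(\sigma<\infty)\le C/t$. Wp1, a slowly varying path is tame at all large times.

*Proof:* Let $o_1$ and $o_2$ be the largest oscillations of $\theta$ and of $\int S\,dw$ over subintervals of $[t,s]$ of length at most one. If $\kappa$ is small, $o_1\le\kappa$, and $|\tilde z|\le\kappa$ on $[t,s]$, then

$$|\tilde z(s)|\le C(|\tilde z(t)|+o_1),\qquad|z_1(s)|\le C(|z_1(t)|+o_2),\tag{6}$$

with $C$ independent of $\kappa$. To see this, choose $T$ so that $\|e^{MT}\|\le1/4$ for both Hurwitz matrices and all $\theta$. On an interval of length $T$, compare with the equations frozen at its left endpoint, after subtracting the increment of $\int S\,dw$ from $z_1$. By Gronwall's inequality, $|\tilde z|$ and $|z_1|$ are at least halved, up to errors $Co_1$ and $Co_2$. Iteration gives (6). Take $\kappa'=\kappa/(4C)$.

Before $\sigma$, $S$ is bounded and $F_1,F_2$ are bounded by a power of the logarithm of time. Apply the exponential martingale inequality on successive unit intervals. Outside an event of probability $C/t$, it gives $o_1\le t^{-1/2}$ and $o_2\le(\log s)^{2/3}$ for all finite $s\le\sigma$. Then (6) rules out $\sigma<\infty$.

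On a slowly varying path, $z_2$ is bounded by A3). Comparison with the frozen equation over long fixed intervals, together with A2), gives $\tilde z\to0$. By Borel–Cantelli, $o_2=O((\log s)^{2/3})$, and (6) gives tameness. Q.E.D.

Let $\mathcal P$ be the class of smooth functions on $\mathcal N$ whose derivatives of every order, including zero, grow at most polynomially in $z_1$. Let $\mathcal L$ be the frozen generator, and let $\bar g(\theta)$ be the stationary mean of $g$.

**Lemma 2:** For $g\in\mathcal P$, the mean $\bar g$ is smooth, and $\mathcal L\psi_g=\bar g-g$ has a solution $\psi_g\in\mathcal P$. Put

$$\psi=\psi_{F_1},\qquad G=F_2+\psi_{z_1}S,\qquad\vartheta(s)=\theta(s)+s^{-1}\psi(\theta(s),z(s)).$$

Then $\Sigma=\overline{GG^T}$, and before $\sigma$,

$$d\vartheta=s^{-1}F(\theta)\,ds+s^{-1}G\,dw+s^{-2}(a\,ds+b\,dw),\tag{7}$$

where $a,b$ belong to $\mathcal P$ with bounds uniform in $s$. Moreover, conditionally on the past at a time $t<\sigma$, and with suprema over $t\le s\le et\wedge\sigma$,

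$$\mathbb E\sup\Big|\int_t^s(g-\bar g(\theta))\frac{dr}r\Big|^2\lesssim t^{-1},\tag{8}$$

$$\mathbb E\sup|\theta(s)-\Phi_{\log(s/t)}(\theta(t))|^2\le Ct^{-1}.\tag{9}$$

*Proof:* This is the Poisson equation method of [3]. Let $z(s)$ be the frozen solution from $z$, and let $z^*(s)$ be the stationary solution driven by the same two-sided Wiener process.

The difference $z_2(s)-\zeta(\theta)$ decays exponentially. So do its derivatives in $(\theta,z)$, by induction, since each solves an exponentially stable linear equation with exponentially decaying forcing. The difference $z_1(s)-z_1^*(s)$ solves a stable linear equation forced by

$$(A(\theta,z_2)-A(\theta,\zeta))z_1^*\,ds+(S(\theta,z_2)-S(\theta,\zeta))\,dw.$$

The same induction bounds it and each derivative by $C(1+|z_1|)e^{-cs}$ in every $L^q$. The derivatives of $z^*$ are bounded in every $L^q$. Hence

$$\psi_g=\int_0^\infty\mathbb E[g(\theta,z(s))-g(\theta,z^*(s))]\,ds$$

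belongs to $\mathcal P$ and solves the Poisson equation.

For the frozen system, $\int((F_1-F)\,ds+F_2\,dw)$ equals $\int G\,dw$ plus boundary values of $\psi$. This identifies $\Sigma$. For the full system, Itô's formula gives

$$d(s^{-1}\psi_g)=s^{-1}(\bar g-g)\,ds+s^{-1}(\psi_g)_{z_1}S\,dw+s^{-2}(a_g\,ds+b_g\,dw),$$

with $a_g,b_g\in\mathcal P$. This proves (7) and, by Doob's inequality, (8). Taking $g=|G|^2$ in (8) shows that

$$\mathbb E\int_t^{et\wedge\sigma}s^{-2}|G|^2\,ds\le C/t.$$

Since $|\vartheta-\theta|\lesssim1/t$, (9) follows from (7) and Gronwall's inequality. Q.E.D.

Now consider two runs. The first is driven by $w$. The second, marked by primes, is driven by $dw'=dw+v\,ds$. Let $\Delta$ denote primed minus unprimed quantities.

Fix $t<\sigma\wedge\sigma'$ and condition on the past at $t$. For a vector $\eta$ known at that time, put

$$x(s)=\Phi_{\log(s/t)}(\theta(t)),\qquad T(s)=D\Phi_{\log(et/s)}(x(s)),$$

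$$v(s)=G(\theta(s),z(s))^TT(s)^T\eta,\qquad D=|\Delta\theta(t)|+t^{-1/2}|\Delta z(t)|+|\eta|.$$

The control is applied until $\nu$, the least of $et$, $\sigma$, $\sigma'$, and the first time that $|\Delta\theta|$ or $|\theta-x|$ reaches $t^{-1/4}$.

**Lemma 3:** Suppose $D\le t^{-1/3}$. Outside an event of conditional probability $Ct^{-1/6}$,

$$\nu=et\wedge\sigma\wedge\sigma',\qquad\int_t^\nu|v|^2\,ds\le Ct|\eta|^2,\qquad\sup_{[t,\nu]}(|\Delta\theta|+|\Delta z|)\le tD,\tag{10}$$

and, if $\sigma\wedge\sigma'>et$,

$$|\Delta\theta(et)-Df(\theta(t))\Delta\theta(t)-Q(\theta(t))\eta|+t^{-1/2}|\Delta z(et)|\le t^{-1/8}D.\tag{11}$$

*Proof:* Put $\Xi=|\Delta\vartheta|+|\Delta z|$ and $\mu^2=\mathbb E\sup_{[t,\nu]}|\Delta\vartheta|^2$, which is finite. Up to $\nu$,

$$|v|\lesssim D,\qquad|\Delta\theta-\Delta\vartheta|\lesssim\Xi/t,\qquad|\Delta g|\lesssim\Xi\quad(g\in\mathcal P).$$

The fast variables are estimated first. Let $V_i=\Delta z_i^T\Lambda_i(\theta)\Delta z_i$. The drift and diffusion coefficients of $\Lambda_i(\theta)$ are $\lesssim1/t$. For small $\kappa$, Itô's formula therefore gives

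$$\operatorname{drift}V_2\le-cV_2+C|\Delta\theta|^2,\qquad\operatorname{drift}V_1\le-cV_1+\ell(|\Delta\theta|^2+V_2+D^2),$$

where $1\le\ell\lesssim1$. Thus $V=V_1+(2\ell/c)V_2$ satisfies $c|\Delta z|^2\le V\lesssim|\Delta z|^2$ and

$$\operatorname{drift}V\le-c'V+\ell'(|\Delta\vartheta|^2+D^2),\qquad\ell'\lesssim1.\tag{12}$$

Applying (12) to $e^{c's}V$, stopped at $\nu$, yields

$$\mathbb E[\Xi(s)^2;\ s\le\nu]\lesssim e^{-c'(s-t)}tD^2+\mu^2+D^2,\qquad\mathbb E\int_t^\nu\frac{\Xi^2}{s^2}\,ds\lesssim\frac{\mu^2+D^2}t.\tag{13}$$

Next subtract the two versions of (7), and write the result as

$$\Delta\vartheta(s)=\Delta\theta(t)+\int_t^s\big[DF(x(r))\Delta\vartheta(r)+\Sigma(x(r))T(r)^T\eta\big]\frac{dr}r+\rho(s).\tag{14}$$

The parts of $\rho$ have the following bounds in the $L^2$ norm of the supremum over $[t,\nu]$.

- The stochastic integrals, the terms with factor $s^{-2}$, and $\Delta\vartheta(t)-\Delta\theta(t)$ are $\lesssim t^{-1/2}(\mu+D)$, by (13).
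- The integral of $s^{-1}(\Delta G)v$ is $\lesssim D(\mu+D)$, by (13) and the Schwarz inequality.
- The integral of $s^{-1}(\Delta F-DF(x)\Delta\vartheta)$ is $\lesssim t^{-1/4}(\mu+D)$, by the definition of $\nu$.
- The integral of $s^{-1}(GG^T-\Sigma(x))T^T\eta$ is $\lesssim t^{-1/4}D$. This uses (8), integration by parts, and $|\theta-x|\le t^{-1/4}$.

Gronwall's inequality in (14) gives $\mu\le CD+o(1)\mu$. Hence $\mu\le CD$, and $\|\sup|\rho|\|_2\lesssim t^{-1/4}D$. With $\rho$ deleted, the solution of (14) at time $et$ is $Df\,\Delta\theta(t)+Q\eta$. Together with (13) and Chebyshev's inequality, this proves (11) on $\{\nu=et\}$, with failure probability $\lesssim t^{-1/4}$.

The probability that $|\theta-x|$ reaches $t^{-1/4}$ is at most $Ct^{-1/2}$, by (9). The corresponding probability for $|\Delta\theta|$ is at most $Ct^{1/2}\mu^2\le Ct^{-1/6}$. The energy bound follows from (8) with $g=|G|^2$. Finally, (12) gives $\mathbb EV\lesssim tD^2$ at every stopping time in $[t,\nu]$. With $\mu\le CD$, this proves the last part of (10), with failure probability $\lesssim1/t$. Q.E.D.

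The error in (11) is proportional to $D$, so the construction can be iterated. Given open sets $U_m$, let $O_n$ be the event that $X_m\notin U_m$ for some $m\ge n$. Let $O_n^+$ be the event that, for some $m\ge n$, the ball of radius $t_m^{-1/4}$ about $X_m$ is not contained in $U_m$.

Fix $R$ and $k$, and assume $Q\ge R^{-1}I$ on $U_m$ for all large $m$. A *plan* at time $n$ is a deterministic sequence $(p_m)_{m\ge n}$, eventually zero, such that

$$|p_m|\le n^k,\qquad\sum_{m\ge n}\ \sup_{x\in U_m}|p_{m+1}-e^{1/2}Df(x)p_m|^2\le R.\tag{15}$$

**Lemma 4:** There is $C=C(R,k)$ such that the following holds for all large $n$. Let $\xi=(\theta,z)$ and $\xi'=(\theta',z')$ be tame at $t_n$, and suppose some plan has $p_n=t_n^{1/2}(\theta'-\theta)$. Then the laws of the runs started from these states satisfy, for every asymptotic event $E$,

$$P_\xi(E\cup O_n)\le C\,P_{\xi'}(E\cup O_n^+)^{1/2}+Ct_n^{-1/6}.\tag{16}$$

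Under the hypothesis of Theorem 1-e), the same holds for tail events, provided each $U_m$ is at distance at least $1/R$ from the complement of $\mathcal O$.

*Proof:* On $[t_m,t_{m+1}]$ use the control of Lemma 3 with

$$\eta_m=Q(X_m)^{-1}\big[t_{m+1}^{-1/2}p_{m+1}-Df(X_m)\Delta\theta(t_m)\big].$$

Switch the control off permanently when $X_m\notin U_m$, when $\sigma\wedge\sigma'$ occurs, or after an exceptional event of Lemma 3. Put

$$\epsilon_m=|t_m^{1/2}\Delta\theta(t_m)-p_m|+|\Delta z(t_m)|.$$

Tameness gives $\epsilon_n\le3n$. While the control operates, (11) gives

$$\epsilon_{m+1}\le Ct_m^{-1/8}(\epsilon_m+|p_m|+|p_{m+1}|).\tag{17}$$

By induction, $\epsilon_m\le t_m^{-1/9}$ for $m>n$, and $D\le t_m^{-1/3}$ at every step. The exceptional events therefore have total probability at most $Ct_n^{-1/6}$.

Since the first term of $\epsilon_n$ vanishes, every step satisfies

$$t_m^{1/2}|\eta_m|\le C\big(|p_{m+1}-e^{1/2}Df(X_m)p_m|+t_m^{-1/9}\big).$$

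By (10) and (15), the total energy is less than a constant $K_0=K_0(R)$ unless an exceptional event occurs. Stop the control also when its energy reaches $K_0$. This changes nothing outside the exceptional events.

By Girsanov's theorem, $w'$ is a Wiener process under an equivalent measure $\tilde P$, and $dP/d\tilde P$ has second moment at most $e^{K_0}$ under $\tilde P$. Hence, for every Borel set $\mathcal B$ of paths,

$$P(\text{second run}\in\mathcal B)\le e^{K_0/2}P_{\xi'}(\mathcal B)^{1/2}.\tag{18}$$

In particular, Lemma 1 gives $P(\sigma\wedge\sigma'<\infty)\le Ct_n^{-1/2}$.

Discard this event and the exceptional events. If the first run lies in $O_n$, then at its first exit the slow variables are within $t_m^{-1/3}$ of each other, so the second run lies in $O_n^+$. Otherwise the control operates forever. Once $p_m=0$, (17) reads $\epsilon_{m+1}\le Ce^{-m/8}\epsilon_m$. By (10), the runs then approach each other faster than every power of $t$, so both or neither lie in $E$. Now (18) proves (16).

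For the last assertion, use the singular drift of [20] to make the runs meet. Interrupt the construction at the first $t=t_m$ with $X_m\in U_m$ and $|\Delta\xi(t)|\le t^{-2}$. Such a time exists whenever the control would operate forever.

While $\theta'\in\mathcal O$, the noise matrix $\binom{s^{-1}F_2}{S}$ of the second run has a right inverse $N^+$ of norm at most $Ct$. With $t_*=t+1/t$, use

$$v(s)=-N^+\Delta\xi(s)/(t_*-s),\qquad t\le s<t_*.$$

Stop at $\sigma\wedge\sigma'$, when $\theta'$ leaves $\mathcal O$, or when this additional energy reaches one. The process $Z=\Delta\xi/[t(t_*-s)]$ has drift and diffusion coefficients $\lesssim|Z|$. The interval has length $1/t$, so $\mathbb E\sup|Z|^2\le Ct^{-4}$. The energy is at most $Ct^3\sup|Z|^2$, which has mean $O(1/t)$. Exit from $\mathcal O$ has probability $O(1/t)$, by (9) and the bound on $Z$.

If no stopping occurs, then $\Delta\xi(t_*)=0$, and the runs coincide thereafter with $v=0$. The preceding argument now applies to tail events, with $K_0+1$ in place of $K_0$. Q.E.D.

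*Proof of Theorem 2:* Let $\mathcal G$ be the event that the estimator varies slowly and that $O_n^+$ fails for some $n$. In (16), take $\xi=(x,0,\zeta(x))$, and let $\xi'$ be the actual state at $t_n$. On $\mathcal G$ this state is eventually tame.

By the Markov property, $P_{\xi'}(E\cup O_n^+)$ is the conditional probability of $E\cup O_n^+$ given the past at $t_n$. The events $O_n^+$ decrease, so Lévy's zero–one law shows that this probability tends to zero wp1 on $\mathcal G\setminus E$. The same argument applies to the complement of $E$. Thus, wp1 on $\mathcal G$,

$$|P_{n,x}(E)-1_E|+P_{n,x}(O_n)\longrightarrow0,\tag{19}$$

uniformly over those $x$ for which some plan has $p_n=t_n^{1/2}(X_n-x)$.

Take $U_m=\{Q>j^{-1}I\}$ and $p_m=0$ for $m>n$. Every bounded set of values of $p_n$ satisfies (15) for a suitable integer $R$. An excited limit set lies in $\{Q>j^{-1}I\}$ for some integer $j$. Countably many applications of (19) prove the theorem. Q.E.D.

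## Appendix B
## Proof of Theorem 1

The first lemma is a standard consequence of exponential dichotomy [21]. Its second part is a weighted shadowing result of the type in [8], [9].

**Lemma 5:** Let $K$ have a dichotomy at rate $\gamma$. Suppose $\operatorname{dist}(x_j,K)\to0$ and $|x_{j+1}-f(x_j)|\to0$. Let $\Pi_j$ be the projection at a point of $K$ nearest to $x_j$. There are $a,\varepsilon,C>0$ such that the following hold.

a) Let $n$ be large. Suppose that $u_{j+1}=B_ju_j+g_j$ and $\|B_j-e^\gamma Df(x_j)\|\le\varepsilon$ for $j\ge n$, and that $u_j=O(e^{aj})$. Then

$$|u_j|\le Ce^{-a(j-n)}|(I-\Pi_n)u_n|+C\sum_{i\ge n}e^{-a|j-i|}|g_i|.\tag{20}$$

b) If $\gamma>0$ and $e^{\gamma j}|x_{j+1}-f(x_j)|\to0$, then $|f^j(y)-x_j|=O(e^{-\gamma j})$ for some $y$.

*Proof:* Put $B_j^0=e^\gamma Df(x_j)$ and

$$\bar B_j=\Pi_{j+1}B_j^0\Pi_j+(I-\Pi_{j+1})B_j^0(I-\Pi_j).$$

Uniform continuity gives $\bar B_j-B_j^0\to0$. By (4), there is $l$ such that, for large $j$, the product $\bar B_{j+l-1}\cdots\bar B_j$ at least halves vectors in $\ker\Pi_j$ and at least doubles vectors in the range of $\Pi_j$.

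The sequence $\bar B_j$ therefore has a Green function with $\|\mathcal K(j,i)\|\le Ce^{-2a|j-i|}$ for some $a>0$. Solutions of $u_{j+1}=\bar B_ju_j+h_j$ that are $O(e^{aj})$ satisfy

$$u_j=\mathcal K(j,n)(I-\Pi_n)u_n+\sum_{i\ge n}\mathcal K(j,i+1)h_i.$$

For a), take $h_i=g_i+(B_i-\bar B_i)u_i$. Convolution with $e^{-2a|j|}$ increases a nonnegative sequence by at most a fixed factor if its consecutive terms are within a factor $e^a$ of each other. Both $e^{aj}$ and the right side of (20) have this property. For small $\varepsilon$, iteration of the last formula proves (20).

For b), the equation $y_{j+1}=f(y_j)$ for $y_j=x_j+e^{-\gamma j}u_j$ reads $u_{j+1}=\bar B_ju_j+r_j(u_j)$. Here $r_j(0)\to0$, and the Lipschitz constant of $r_j$ on the unit ball tends to zero. For large $n$, the map $u\mapsto\sum_{i\ge n}\mathcal K(\cdot,i+1)r_i(u_i)$ is a contraction of the unit ball of $\ell^\infty$. Its fixed point gives $y=f^{-n}(y_n)$. Q.E.D.

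Define the scaled errors

$$\delta_j=t_j^{1/2}\sup_{t_j\le s\le t_{j+1}}|\theta(s)-\Phi_{\log(s/t_j)}(X_j)|.$$

When stopped at $\sigma$, these have bounded conditional second moments, by (9). Apply Borel–Cantelli and the martingale strong law from each starting time $t_n$. By Lemma 1, wp1 on slowly varying paths,

$$\delta_j=o(j),\qquad\limsup_{M\to\infty}M^{-1}\sum_{j\le M}\delta_j<\infty.\tag{21}$$

For a sink $\theta_*$, put $B=e^{1/2}Df(\theta_*)$, and let $\pi_0$ be its spectral projection for the eigenvalues of modulus one. Fix $\beta\in(0,1/4)$ such that all eigenvalues of $DF(\theta_*)$ have real part below $-2\beta$. For any other regular set, put $\pi_0=0$.

**Lemma 6:** A path in $\Gamma$ satisfying (21) follows some $y$. For every followed $y$, the vectors $u_j=t_j^{1/2}(f^j(y)-X_j)$ satisfy

$$\limsup_{M\to\infty}M^{-1}\sum_{j\le M}|(I-\pi_0)u_j|<\infty.\tag{22}$$

If the limit set is a sink, then $|X_j-\theta_*|=O(e^{-2\beta j})$, and the followed points form a relatively closed subset of its basin.

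*Proof:* For any $y$, the mean value theorem gives

$$u_{j+1}=B_ju_j+g_j,\qquad|g_j|\le e^{1/2}\delta_j,\tag{23}$$

where $B_j$ is the average of $e^{1/2}Df$ over the segment from $X_j$ to $f^j(y)$.

Suppose first that the limit set has a dichotomy at rate $1/2$, and let $a$ be given by Lemma 5. Choose a dichotomy rate $\gamma>0$ in $(1/2-a,1/2)$. By (21), Lemma 5-b) gives $y$ with $u_j=O(e^{aj})$. For this $y$, and for every followed $y$, (20) applies to (23). With (21) it gives $u_j=O(j)$ and (22). The bound on $\delta_j$ extends the approximation to all times, so $y$ is followed.

Now let the limit set be a sink. Choose $\gamma\in(2\beta,1/2)$ so that $1/2-\gamma<\beta$ and $DF(\theta_*)$ has no eigenvalue with real part in $(-1/2,-\gamma]$. Lemma 5-b) gives $y$ with

$$|f^j(y)-X_j|=O(e^{-\gamma j}).\tag{24}$$

For any $y$ satisfying (24), both $f^j(y)$ and $X_j$ are within $O(e^{-2\beta j})$ of $\theta_*$. Hence (23) becomes $u_{j+1}=Bu_j+O(1+\delta_j)$.

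Sum the contracting component forward. Sum the expanding component backward, which the choice of $\gamma$ permits. Both are bounded by $C\sum_ie^{-c|j-i|}(1+\delta_i)$, which proves (22). The component $\pi_0u_j$ grows at most polynomially. Thus $y$ is followed if and only if (24) holds.

Finally, let followed points $y^{(i)}$ converge to a point of the basin. Their orbits approach $\theta_*$ uniformly in $i$. Lemma 5-a) at rate $\gamma$ bounds $e^{\gamma j}|f^j(y^{(i)})-X_j|$ uniformly in $i$ and $j$. The limit point therefore satisfies (24). Q.E.D.

*Proof of Theorem 1-a), b), and e):* Part a) is contained in Lemma 6. For b), it suffices to show that wp1 on $\Gamma$, for all integers $R,k\ge1$,

$$\sup\big\{|P_{n,X_n+t_n^{-1/2}u}(E)-1_E|:\ |(I-\pi_0)u|\le R,\ |\pi_0u|\le n^k\big\}\longrightarrow0.\tag{25}$$

Indeed, if $y$ is followed, then eventually $|\pi_0u_n|\le n^k$ for some $k$. By (22), the indices with $|(I-\pi_0)u_n|>R$ have upper density $O(1/R)$. So (25) makes the averages in (5) converge to $1_E$.

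When $\pi_0=0$, (25) is Theorem 2. Since there are only countably many sinks, it remains to treat a fixed excited sink with $\pi_0\ne0$. Let $U_m$ be the ball of radius $e^{-\beta m}$ about $\theta_*$. By Lemma 6, the event $\mathcal G$ occurs wp1 on convergence to $\theta_*$. By (19), it is enough to find a plan with $p_n=-u$, with constants depending only on $R$, $k$, and the sink.

The plan uses the vanishing energy property of [17]. On the range of $\pi_0$, set

$$M_L=\sum_{j=1}^LB^{-j}(B^{-j})^T.$$

Then $M_L\ge cLI$ for $L\ge d$. To verify this, note that in a Jordan basis each coordinate of $(B^{-j})^Tv$ has modulus $|q(j)|$, for a polynomial $q$ of degree less than $d$. Equivalence of norms on polynomials, after rescaling $j$ by $L$, gives

$$|q(0)|^2\le CL^{-1}\sum_{j=1}^L|q(j)|^2.$$

Take $L=n^{2k}$ and $q_0=-\pi_0u$. For $0\le j<L$, define

$$q_{j+1}=Bq_j+v_j,\qquad v_j=-(B^{-j-1})^TM_L^{-1}q_0.$$

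Then $q_L=0$ and $\sum_j|v_j|^2=q_0^TM_L^{-1}q_0\le C$. All $q_j$ are bounded by a fixed power of $n$.

Put $p_n=-u$, $p_{n+j}=q_j$ for $1\le j\le L$, and $p_m=0$ thereafter. On $U_m$ one has $\|e^{1/2}Df-B\|\le Ce^{-\beta m}$. The sum in (15) is therefore at most $C(1+R^2)$ for large $n$. This proves (25), and hence b).

For e), intersect each $U_m$ with $\{\operatorname{dist}(x,\mathcal O^c)>1/j\}$ for integers $j$, and use the last assertion of Lemma 4. Q.E.D.

*Proof of Theorem 1-c) and d):* Both parts use a deterministic orbit $x_j$, a dichotomy rate $\gamma\le1/2$ with nonzero projections, balls $U_j$ about $x_j$, and an asymptotic event $E$.

For c), take $x_j=f^j(y)$, whose limit set $K$ under the flow may be assumed regular. Let $U_j$ have radius $t_j^{-1/5}$, and let $E$ be the event that $y$ is followed.

If $K$ is a sink with an eigenvalue of real part above $-1/2$, take $\gamma$ just below $1/2$. If $K$ is not a sink, take $\gamma=1/2$. The rank of $\Pi$ is constant because $K$ is connected. It cannot be zero. Otherwise (4) and the identity $F(x)=D\Phi_\tau(\Phi_{-\tau}x)F(\Phi_{-\tau}x)$ would show that $K$ consists of sinks, and hence of a single sink.

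For d), take $x_j=\theta_*$, an excited equilibrium with an unstable eigenvalue, and take $\gamma<0$ close to zero. Let $U_j$ be one sufficiently small fixed ball, and let $E$ be the set of all paths.

In either case it suffices to prove $P(\mathcal G\cap E)=0$. For d), this excludes convergence to any point of the ball, and countably many such balls cover the equilibria in question.

Suppose instead that $P(\mathcal G\cap E)>0$, and fix $R$. By (19), there are arbitrarily large $n$ and points

$$x,\qquad x'=x+Rt_n^{-1/2}v,$$

with $v$ a unit vector in the range of $\Pi_n$, such that $E\setminus O_n$ has probability at least $0.9$ under both $P_{n,x}$ and $P_{n,x'}$. Take independent runs from these points. By Lemma 1, with probability at least $1/2$ both lie in $E\setminus O_n$ and $\sigma=\sigma'=\infty$.

On that event, the sequence

$$u_j=e^{\gamma(j-n)}t_n^{1/2}(X_j'-X_j)$$

grows at most polynomially. It satisfies the hypotheses of Lemma 5-a) with $|g_j|\le C(\delta_j+\delta_j')$. Since $(I-\Pi_n)u_n=0$, (20) gives

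$$R=|u_n|\le C\sum_{j\ge n}e^{-a(j-n)}(\delta_j+\delta_j').$$

By (9), the expectation of the right side over $\{\sigma=\sigma'=\infty\}$ is bounded independently of $n$ and $R$. This is impossible for large $R$. Q.E.D.

## References

[1] D. G. DeWolf and D. M. Wiberg, "An ordinary differential equation technique for continuous-time parameter estimation," *IEEE Trans. Automat. Contr.*, vol. 38, 1993.

[2] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Automat. Contr.*, vol. AC-22, pp. 551–575, 1977.

[3] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

[4] J. Sirignano and K. Spiliopoulos, "Stochastic gradient descent in continuous time," *SIAM J. Financial Math.*, vol. 8, 2017.

[5] S. C. Surace and J.-P. Pfister, "Online maximum likelihood estimation of the parameters of partially observed diffusion processes," arXiv:1611.00170.

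[6] M. Benaïm, "A dynamical system approach to stochastic approximations," *SIAM J. Contr. Optimiz.*, vol. 34, pp. 437–472, 1996.

[7] M. Benaïm and M. W. Hirsch, "Asymptotic pseudotrajectories and chain recurrent flows, with applications," *J. Dynam. Differential Equations*, vol. 8, pp. 141–176, 1996.

[8] M. Benaïm, "On strict convergence of stochastic gradients," arXiv:1610.03278.

[9] S. Yu. Pilyugin, *Shadowing in Dynamical Systems.* Springer, 1999.

[10] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

[11] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, pp. 395–427, 1996.

[12] O. Raimond and P. Tarrès, "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978.

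[13] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001.

[14] D. Blackwell and D. Kendall, "The Martin boundary for Pólya's urn scheme, and an application to stochastic population growth," *J. Appl. Probab.*, vol. 1, 1964.

[15] D. A. Freedman, "Bernard Friedman's urn," *Ann. Math. Statist.*, vol. 36, 1965.

[16] M. Cranston, S. Orey, and U. Rösler, "The Martin boundary of two-dimensional Ornstein–Uhlenbeck processes," in *Probability, Statistics and Analysis.* Cambridge Univ. Press, 1983.

[17] E. Priola and J. Zabczyk, "Null controllability with vanishing energy," *SIAM J. Contr. Optimiz.*, vol. 42, 2003.

[18] E. Priola and J. Zabczyk, "Liouville theorems for non-local operators," *J. Funct. Anal.*, vol. 216, 2004.

[19] M. Hairer, J. C. Mattingly, and M. Scheutzow, "Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations," *Probab. Theory Related Fields*, vol. 149, 2011.

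[20] F.-Y. Wang, "Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds," *Ann. Probab.*, vol. 39, 2011.

[21] W. A. Coppel, *Dichotomies in Stability Theory.* Springer, 1978.
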